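\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
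\newcommand{\bV}{\mathbf{V}}
\newcommand{\hbr}{\widehat{\mathbf{r}}}
\newcommand{\hbv}{\widehat{\mathbf{v}}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\hr}{\widehat{r}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\hnu}{\widehat{\nu}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Dimension-free Reward-free Exploration for\\ Constrained Reinforcement Learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constrained reinforcement learning (RL) can be reduced to reward-free exploration in a Markov decision process with $d$-dimensional returns. With $S$ states, $A$ actions and horizon $H$, the best known bounds for both problems exceed the cost of ordinary RL by a factor of at least $\min\{d,S\}$. This paper removes that factor. We give a reward-free algorithm that, for every $\epsilon\le1$, collects $\tO(H^3SA/\epsilon^2)$ episodes and then returns $\epsilon$-optimal policies for all preference vectors at once. The bound does not depend on $d$ and is minimax optimal up to logarithmic factors. The same data solve approachability and RL with general convex constraints, with no further interaction. The analysis also gives the optimal rate $\tO(H^3SAB/\epsilon^2)$ for reward-free exploration in vector-valued Markov games. For reward-agnostic exploration with scalar rewards, it reduces the best known lower-order term from $H^4S^2A/\epsilon$ to $H^3SA/\epsilon$.
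\end{abstract}

\section{Introduction}

An agent that acts in the world is usually judged by several quantities, such as progress on its task, energy use and risk. Constrained RL models this with a vector-valued return whose expectation must lie in a given convex set. A basic question is whether learning under such constraints needs more data than learning to maximize one scalar reward.

Miryoosefi and Jin \cite{MJ} showed that constrained RL reduces to reward-free exploration. Their meta-algorithm explores once, plans for a sequence of preference vectors, and runs each resulting policy for one more episode. In the tabular setting it uses
\[
\tO\big(\min\{d,S\}H^4SA/\epsilon^2+H^3S^2A/\epsilon\big)
\]
episodes, where $d$ is the dimension of the return. Yu et al.\ \cite{Yu} save a factor of $H$ in the leading term by using the returns during exploration. They keep the factor $\min\{d,S\}$ and ask whether it can be removed. Scalar RL, in comparison, needs order $H^3SA/\epsilon^2$ episodes.

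\paragraph{Contribution.} We show that neither the dimension factor nor the extra factor of $H$ is needed, even when exploration is reward-free.
\begin{itemize}
\item \emph{Tabular setting}: Reward-free exploration for vector-valued MDPs, approachability, and RL with convex constraints can all be solved with $\tO(H^3SA/\epsilon^2+H^3SA/\epsilon)$ episodes. The dimension $d$ does not appear, even inside logarithms, and no episodes are needed after exploration. The first term dominates for all $\epsilon\le1$ and is optimal up to logarithmic factors.
\item \emph{General reward classes}: The result extends to every class of rewards whose metric entropy at scale $\alpha$ is at most $\Gamma/\alpha^2$, at the price of a factor $\Gamma$ in the first term. This covers finite classes and returns that are bounded coordinatewise.
\item \emph{Two-player setting}: In vector-valued Markov games the same bound holds with $AB$ in place of $A$, and we prove a matching lower bound for reward-free exploration.
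\end{itemize}

\subsection{Related work}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.35}
\caption{Leading term of the number of episodes, multiplied by $\epsilon^2$, up to logarithmic factors. The first three rows are as reported in \cite{MJ} for Euclidean normalization and step-dependent transitions.}
\label{tab}
\medskip
\begin{tabular}{|l|c|c|c|}
\hline
 & \textbf{Reward-free} & \textbf{CMDP} & \textbf{Reward-free, games}\\ \hline
Wu et al.\ \cite{Wu} & $\min\{d,S\}H^4SA$ & -- & --\\ \hline
Yu et al.\ \cite{Yu} & -- & $\min\{d,S\}H^3SA$ & --\\ \hline
Miryoosefi and Jin \cite{MJ} & $\min\{d,S\}H^4SA$ & $\min\{d,S\}H^4SA$ & $\min\{d,S\}H^4SAB$\\ \hline
\textbf{This work} & $H^3SA$ & $H^3SA$ & $H^3SAB$\\ \hline
Lower bound & $H^3SA$ & $H^3SA$ & $H^3SAB$\\ \hline
\end{tabular}
\end{table}

Table~\ref{tab} compares the results for vector-valued problems. In each row, the rate for approachability equals the rate for constrained MDPs (CMDPs).

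\paragraph{Reward-free RL.} The framework is due to \cite{Jin}. Serving all scalar rewards takes $\tilde\Theta(H^3S^2A/\epsilon^2)$ episodes \cite{Menard,RC}. For polynomially many rewards that are hidden during exploration, \cite{ZMS} obtained $\tO(H^5SA/\epsilon^2)$ and \cite{Li} obtained the optimal leading term. The best previous bound with that leading term is $\tO(H^3SA/\epsilon^2+H^4S^2A/\epsilon)$ \cite{RC}, which is optimal for $\epsilon\le1/(HS)$. Chen and Zhang \cite{CZ} have no lower-order term, but their rewards form a finite list that is known during exploration. For zero-sum games, \cite{Liu} proved a lower bound of $\Omega(H^2SAB/\epsilon^2)$.

The work closest to our planning analysis is that of Wang \cite{Wang}. For discounted MDPs with a generative model, it shows that the convex hull of $d$ known rewards costs only a factor of $\log d$. It does so by chaining optimal values over sup-norm covers of the reward class, and we follow the same strategy. Wang controls each state-action pair separately and needs a variance bound for every increment of the chain. We control all pairs jointly and need no variance bound for the increments, which lets the proof cover games. We also have no generative model. A lower bound proportional to $\min\{d,S\}$ is stated in \cite{Wu} for preferences in the simplex, but \cite{Wang} points out that a lemma in its proof fails under that normalization.

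Our exploration algorithm draws on Q-learning without rewards \cite{ZMS}, stage-based updates \cite{ZZJ}, and bonuses of order $1/n$ \cite{Menard}. Replaying the exploration policies to obtain independent samples is done as in \cite{CZ}.

\paragraph{Approachability and constrained RL.} Approachability for MDPs was introduced in \cite{M19}, and sample-efficient algorithms for convex constraints appear in \cite{Brantley,Yu,MJ}. We use the Fenchel dual formulation of \cite{Yu,MJ}. For a scalar constraint observed during learning, the rate $\tO(H^3SA/\epsilon^2)$ was obtained in \cite{LLY}. Optimal regret is now also known for adversarial MDPs \cite{LT,MZ}. Those algorithms observe losses while they explore. Moreover, the guarantee of \cite{MZ} is stated for an oblivious adversary, whereas dual iterates depend on the learner's trajectories.

\section{Preliminaries and problem setup}\label{sec:prelim}

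We use the setting of \cite{MJ}. A \emph{vector-valued MDP} (VMDP) has a set $\cS$ of $S$ states, a set $\cA$ of $A$ actions and a horizon $H$. We call $z=(h,s,a)$ a \emph{tuple}, write $\cZ$ for the set of tuples, and put $M=|\cZ|$. Each tuple has an unknown next-state distribution $P_z$ and an unknown mean return $\br(z)\in\ball(1)$. Here $\ball(R)$ is the centered Euclidean ball of radius $R$ in $\R^d$. We write $P_zV=\E_{s'\sim P_z}V(s')$.

\paragraph{Interaction protocol.} Every episode begins in a fixed state $s_1$. At step $h$ the agent picks $a_h$, which determines $z_h=(h,s_h,a_h)$. A return sample and the next state are then drawn from a joint distribution that depends only on $z_h$. The sample lies in $\ball(1)$ and has mean $\br(z_h)$, and the next state has law $P_{z_h}$.

\paragraph{Policy and value function.} Policies are Markov and may be randomized. The value of $\pi$ is $\bV^\pi=\E_\pi\sum_{h=1}^H\br(z_h)$. A mixture of policies draws one of them at the start of the episode. The set of all values $\bV^\pi$ is a linear image of the polytope of occupancy measures, so it is compact and convex.

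\paragraph{Scalarized MDP.} For a scalar reward $r\in[-1,1]^\cZ$, let $V^\pi(r)=\E_\pi\sum_hr(z_h)$ and $V^\star(r)=\max_\pi V^\pi(r)$. A preference $\theta\in\ball(1)$ defines the reward $r_\theta(z)=\ip{\theta}{\br(z)}$.

\subsection{Reward-free exploration (RFE) for VMDPs}

The agent first collects episodes without seeing any returns. The return samples of these episodes are then revealed, and a planner maps each $\theta$ to a policy $\pi_\theta$.

\begin{definition}\label{def:rfe}
An RFE algorithm has sample complexity $m_{\mathrm{RFE}}(\epsilon,\delta)$ if it uses that many episodes and, with probability at least $1-\delta$,
\[
V^\star(r_\theta)-V^{\pi_\theta}(r_\theta)\le\epsilon\quad\text{for all }\theta\in\ball(1).
\]
\end{definition}

\subsection{Approachability for VMDPs}

Let $\cC\subseteq\R^d$ be a nonempty closed convex set, and let $\dist$ denote Euclidean distance.

\begin{definition}\label{def:app}
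An approachability algorithm has sample complexity $m_{\mathrm{APP}}(\epsilon,\delta)$ if it uses that many episodes and, with probability at least $1-\delta$, outputs a mixture $\pi^\out$ with
\[
\dist(\bV^{\pi^\out},\cC)\le\min_\pi\dist(\bV^\pi,\cC)+\epsilon .
\]
\end{definition}

\subsection{Constrained MDP (CMDP) with general convex constraints}

Now each step also has a cost in $[-1,1]$, observed in the same way as the return. Let $C^\pi$ be the expected total cost, and assume that $\bV^\pi\in\cC$ for some $\pi$.

\begin{definition}\label{def:cmdp}
A CMDP algorithm has sample complexity $m_{\mathrm{CMDP}}(\epsilon,\delta)$ if it uses that many episodes and, with probability at least $1-\delta$, outputs a mixture $\pi^\out$ with
\[
C^{\pi^\out}\le\min_{\pi:\bV^\pi\in\cC}C^\pi+\epsilon
\qquad\text{and}\qquad
\dist(\bV^{\pi^\out},\cC)\le\epsilon .
\]
\end{definition}

\section{Meta-algorithm for VMDPs}\label{sec:meta}

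We first restate the reduction of \cite{MJ} so that it tolerates biased policy evaluations. This will let us replace its additional episodes by simulated ones.

Let $f:\R^d\to\R$ be convex and $1$-Lipschitz, for example $f=\dist(\cdot,\cC)$. Define $f^*(\theta)=\max_{\bx\in\ball(H)}[\ip{\theta}{\bx}-f(\bx)]$. Then
\begin{equation}\label{eq:fenchel}
f(\bx)=\max_{\theta\in\ball(1)}\big[\ip{\theta}{\bx}-f^*(\theta)\big]\quad\text{for all }\bx\in\ball(H).
\end{equation}
Indeed, each term on the right is at most $f(\bx)$, and equality holds when $\theta$ is a subgradient of $f$ at $\bx$. Algorithm~\ref{alg:meta} runs gradient ascent on $\theta$ against approximate best responses.

\begin{algorithm}[ht]
\caption{Meta-algorithm (after \cite{MJ})}\label{alg:meta}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a planner, an evaluator, the function $f$, the number of rounds $T$
\STATE $\theta^1\leftarrow0$ and $\eta\leftarrow1/(2H\sqrt T)$
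\FOR{$t=1,\dots,T$}
\STATE $\pi^t\leftarrow$ the planner's policy for the preference $-\theta^t$
\STATE $\hbv^t\leftarrow$ the evaluator's estimate of $\bV^{\pi^t}$, a random vector in $\ball(H)$
\STATE $\bx^t\leftarrow$ a maximizer of $\ip{\theta^t}{\bx}-f(\bx)$ over $\ball(H)$
\STATE $\theta^{t+1}\leftarrow$ the projection of $\theta^t+\eta(\hbv^t-\bx^t)$ onto $\ball(1)$
\ENDFOR
\STATE \textbf{Return} the uniform mixture $\pi^\out$ of $\pi^1,\dots,\pi^T$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:meta}
Suppose the planner is $\epsilon$-optimal for every preference. Suppose also that the conditional mean of each $\hbv^t$, given the past, is within distance $\epsilon$ of $\bV^{\pi^t}$. Then for any $\lambda\ge1$, with probability at least $1-3e^{-\lambda}$,
\[
f(\bV^{\pi^\out})\le\min_\pi f(\bV^\pi)+3\epsilon+8H\sqrt{\lambda/T}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:meta}. The rest of the paper builds the planner and the evaluator.

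\section{Tabular VMDPs}\label{sec:tabular}

Fix $\epsilon\in(0,H]$, $\delta\in(0,1)$ and a complexity parameter $\Gamma\ge1$. In this section $\Gamma=5\log(4M)$. With a sufficiently large absolute constant $c$, set
\begin{equation}\label{eq:param}
\begin{gathered}
\iota=c\log\frac{2MH\Gamma}{\epsilon\delta},\qquad
\rho=\frac{\epsilon}{6H},\qquad
m=\frac{2\cdot10^4\,\Gamma\iota^3}{\rho},\\
\beta=m+20H\iota,\qquad
K=\Big\lceil\frac{8M\beta\iota}{\rho}\Big\rceil .
\end{gathered}
\end{equation}

\paragraph{Exploration phase.} Imagine that an episode is stopped at a tuple $z$ with probability
\[
q(z)=\min\{1,m/n(z)\},
\]
where $n(z)$ counts the visits to $z$, and $q(z)=1$ if $n(z)=0$. The first loop of Algorithm~\ref{alg:explore} maintains an upper bound $Q$ on the largest possible stopping probability and acts greedily with respect to it. The loop is model-free, so it never needs an accurate estimate of a whole distribution $P_z$. This is why no $S^2$ term arises. The squared term in line~\ref{line:buffer} serves as a variance bonus. After the loop, $n(z)$ and $q(z)$ are frozen.

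\begin{algorithm}[ht]
\caption{Exploration phase}\label{alg:explore}
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} $Q(z)\leftarrow1$, $n(z)\leftarrow0$ and $L(z)\leftarrow$ the empty list, for all $z\in\cZ$
\FOR{episode $k=1,\dots,K$}
\STATE $V^k_h(s)\leftarrow\max_aQ(h,s,a)$ for all $(h,s)$, and $V^k_{H+1}\leftarrow0$
\STATE Run a policy $\pi^k$ that is greedy for $Q$, and observe $z_1,\dots,z_H$ and $s_{H+1}$
\FOR{step $h=1,\dots,H$}
\STATE $z\leftarrow z_h$,\quad $y\leftarrow V^k_{h+1}(s_{h+1})$,\quad $n(z)\leftarrow n(z)+1$
\STATE Append $y+\frac14(Q(z)-y)^2$ to $L(z)$\label{line:buffer}
\IF{$|L(z)|=1+\lfloor(n(z)-|L(z)|)/(4H)\rfloor$}
\STATE $Q(z)\leftarrow\min\{Q(z),\ \mathrm{mean}(L(z))+\beta/n(z)\}$, and empty $L(z)$
\ENDIF
\ENDFOR
\ENDFOR
\STATE $\cZ^+\leftarrow\{z:n(z)>m\}$
\STATE \textbf{Replay:} run each of $\pi^1,\dots,\pi^K$ for $16$ new episodes
\STATE For each $z\in\cZ^+$, split its first $3n(z)$ replay visits into three consecutive batches of size $n(z)$. Fail if there are too few visits.
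\end{algorithmic}
\end{algorithm}

\paragraph{Planning phase.} For $z\in\cZ^+$, let $\hbr(z)$ be the average return in the first batch, and let $\hP_z$ be the empirical next-state distribution in the second batch. For other tuples, set $\hbr(z)=0$ and let $\hP_z$ be uniform. Given $\theta$, the planner runs value iteration with transitions $\hP$ and reward $\hr_\theta=\ip{\theta}{\hbr(\cdot)}$.

\begin{theorem}[Main theorem]\label{thm:tabular}
For every dimension $d$, Algorithm~\ref{alg:explore} with this planner satisfies Definition~\ref{def:rfe} with
\[
m_{\mathrm{RFE}}(\epsilon,\delta)=17K=\bigO\Big(\frac{H^3SA\,\iota^5}{\epsilon^2}+\frac{H^3SA\,\iota^2}{\epsilon}\Big),
\qquad \iota=\bigO\Big(\log\frac{2SAH^2}{\epsilon\delta}\Big).
\]
\end{theorem}

The dimension disappears because values depend on $\theta$ only through a table of $M$ rewards. In the sup norm, these tables have a cover at scale $\alpha$ of log-size $\bigO(\alpha^{-2}\log(4M))$, whatever $d$ is. To use this without losing a factor of $H$, we split the estimation error at each tuple into its Bernstein bound and an excess. The Bernstein bounds are summed by the law of total variance. For a fixed reward the excess is zero with high probability, and we bound the whole vector of excesses by chaining (Lemma~\ref{lem:chain}).

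The third batch provides the evaluator. To evaluate a policy, we simulate it from $s_1$. At a tuple $z$ the simulation stops with probability $q(z)$. Otherwise it takes the next unused sample from the third batch of $z$, collects that sample's return, and moves to its next state. The output is the sum of the collected returns. We show that, with high probability, no batch runs out.

\begin{corollary}\label{cor:tabular}
Both $m_{\mathrm{APP}}(\epsilon,\delta)$ and $m_{\mathrm{CMDP}}(\epsilon,\delta)$ can be taken to be $\bigO(H^3SA\iota^5/\epsilon^2+H^3SA\iota^2/\epsilon)$. The only interaction is one run of Algorithm~\ref{alg:explore}, which does not use the returns, the costs or the set $\cC$.
\end{corollary}

The next theorem shows that the leading terms are optimal up to logarithmic factors. It is essentially the scalar lower bound of \cite{Domingues}. We include a proof because we extend it to games.

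\begin{theorem}\label{thm:lower}
Let $S\ge4$, $A\ge2$, $H\ge\max\{24,4\log_2S\}$, $\epsilon\le1/3$ and $\delta\le1/4$. For every $d\ge1$, any algorithm that satisfies Definition~\ref{def:rfe}, \ref{def:app} or \ref{def:cmdp} on all instances needs $\Omega(H^3SA/\epsilon^2)$ episodes.
\end{theorem}

The proofs for this section are in Appendix~\ref{app:tabular}.

\section{General reward classes}\label{sec:classes}

For $\cR\subseteq[-1,1]^\cZ$, let $N(\cR,\alpha)$ be the least number of sup-norm balls of radius $\alpha$, centered in $[-1,1]^\cZ$, that cover $\cR$. Define
\[
\Gamma(\cR)=\sup_{0<\alpha\le1}\alpha^2\log N(\cR,\alpha).
\]

\begin{theorem}\label{thm:classes}
Let $\cR$ be a fixed class with $\Gamma(\cR)\le\Gamma$, where only $\Gamma$ is known during exploration. Algorithm~\ref{alg:explore} uses
\[
\bigO\big(\Gamma H^3SA\,\iota^4/\epsilon^2+H^3SA\,\iota^2/\epsilon\big)
\]
episodes. With probability at least $1-\delta$, value iteration on $(\hP,r)$ gives an $\epsilon$-optimal policy for all $r\in\cR$ simultaneously.
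\end{theorem}

A class of $N$ rewards has $\Gamma(\cR)\le\log N$. The theorem therefore improves the lower-order term of \cite{RC} by a factor of $HS$, up to logarithms. For $\epsilon\le1$ it matches the rate of \cite{CZ} without knowing the rewards during exploration. The same analysis handles coordinatewise constraints.

\begin{corollary}\label{cor:linf}
Suppose that return samples lie in $[-1,1]^d$, preferences lie in the unit $\ell_1$ ball, and distances are measured in $\ell_\infty$. Then Theorem~\ref{thm:tabular} and Corollary~\ref{cor:tabular} hold, for suitably modified parameters and dual updates, with an additional factor polylogarithmic in $d$.
\end{corollary}

Both results are proved in Appendix~\ref{app:classes}.

\section{Vector-valued Markov games}\label{sec:games}

\subsection{Model and preliminaries}

A \emph{vector-valued Markov game} (VMG) has a second player with a set $\cB$ of $B$ actions, and the two players move simultaneously. Tuples are now $z=(h,s,a,b)$, so $M=HSAB$. The players' policies are $\mu$ and $\nu$, with values $\bV^{\mu,\nu}$ and $V^{\mu,\nu}(r)$. We let the first player maximize scalar rewards, so that a VMDP is the case $B=1$. The value of the game is
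\[
V^\star(r)=\max_\mu\min_\nu V^{\mu,\nu}(r)=\min_\nu\max_\mu V^{\mu,\nu}(r).
\]

\begin{definition}\label{def:game}
An RFE algorithm for VMGs controls both players during exploration. With probability at least $1-\delta$, its planner must output pairs $(\mu_\theta,\nu_\theta)$ with
\[
\max_\mu V^{\mu,\nu_\theta}(r_\theta)-\min_\nu V^{\mu_\theta,\nu}(r_\theta)\le\epsilon\quad\text{for all }\theta\in\ball(1).
\]
\end{definition}

\subsection{Tabular VMGs}

We run Algorithm~\ref{alg:explore} on joint actions with $\Gamma=5\log(4M)$. The planner runs backward induction in the empirical game, solving a matrix game at each state and step.

\begin{theorem}\label{thm:game}
This algorithm satisfies Definition~\ref{def:game} with $\bigO(H^3SAB\iota^5/\epsilon^2+H^3SAB\iota^2/\epsilon)$ episodes. Conversely, if $d\ge B+1$ and the conditions of Theorem~\ref{thm:lower} hold, every algorithm satisfying Definition~\ref{def:game} needs $\Omega(H^3SAB/\epsilon^2)$ episodes.
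\end{theorem}

For Blackwell approachability, the first player then runs Algorithm~\ref{alg:meta} against an opponent. In round $t$ it plays $\mu^t=\mu_{-\theta^t}$, the opponent plays an adaptively chosen policy $\nu^t$, and $\hbv^t$ is the total return of that episode.

\begin{corollary}\label{cor:game}
For each $T$, with probability at least $1-2\delta$,
\[
\dist\Big(\frac1T\sum_{t=1}^T\bV^{\mu^t,\nu^t},\cC\Big)\le\max_\nu\min_\mu\dist(\bV^{\mu,\nu},\cC)+3\epsilon+8H\sqrt{\frac{\log(3/\delta)}{T}}.
\]
\end{corollary}

For $\epsilon\le1$, accuracy $\bigO(\epsilon)$ thus takes $\tO(H^3SAB/\epsilon^2)$ episodes in total. As in \cite{MJ}, and unlike \cite{Yu}, an initial phase of self-play is required. The proofs are in Appendix~\ref{app:games}.

\section{Conclusion}

Up to logarithmic factors, tabular RL with any number of convex constraints needs no more episodes than scalar RL, and the episodes can be collected before the returns and constraints are known. This holds for $\epsilon\le1$. For $1<\epsilon\le H$ our term $H^3SA/\epsilon$ can dominate, and we do not know whether it can be removed. We have not optimized logarithmic factors, and our results do not address regret or the linear setting of \cite{MJ}.

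\begin{thebibliography}{99}\small
\bibitem{Azar} M.~G. Azar, I. Osband and R. Munos. Minimax regret bounds for reinforcement learning. \emph{ICML}, 2017.
\bibitem{Brantley} K. Brantley, M. Dud\'ik, T. Lykouris, S. Miryoosefi, M. Simchowitz, A. Slivkins and W. Sun. Constrained episodic reinforcement learning in concave-convex and knapsack settings. \emph{NeurIPS}, 2020.
\bibitem{CBL} N. Cesa-Bianchi and G. Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{CZ} Z. Chen and Z. Zhang. Optimal multi-reward reinforcement learning. arXiv:2609.36486, 2026.
\bibitem{Domingues} O.~D. Domingues, P. M\'enard, E. Kaufmann and M. Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. \emph{ALT}, 2021.
\bibitem{Jin} C. Jin, A. Krishnamurthy, M. Simchowitz and T. Yu. Reward-free exploration for reinforcement learning. \emph{ICML}, 2020.
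\bibitem{LedouxT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{Li} G. Li, Y. Yan, Y. Chen and J. Fan. Minimax-optimal reward-agnostic exploration in reinforcement learning. \emph{COLT}, 2024.
\bibitem{LT} M. Li and T. Tsuchiya. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511, 2026.
\bibitem{LLY} C. Liu, Y. Li and L.~F. Yang. Near-optimal sample complexity for online constrained MDPs. arXiv:2602.15076, 2026.
\bibitem{Liu} Q. Liu, T. Yu, Y. Bai and C. Jin. A sharp analysis of model-based reinforcement learning with self-play. arXiv:2010.01604, 2020.
\bibitem{Menard} P. M\'enard, O.~D. Domingues, A. Jonsson, E. Kaufmann, E. Leurent and M. Valko. Fast active learning for pure exploration in reinforcement learning. \emph{ICML}, 2021.
\bibitem{M19} S. Miryoosefi, K. Brantley, H. Daum\'e III, M. Dud\'ik and R. Schapire. Reinforcement learning with convex constraints. \emph{NeurIPS}, 2019.
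\bibitem{MJ} S. Miryoosefi and C. Jin. A simple reward-free approach to constrained reinforcement learning. arXiv:2107.05216, 2021.
\bibitem{Pinelis} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 22(4), 1994.
\bibitem{RC} O. Ridel and A. Cohen. Improved bounds for reward-agnostic and reward-free exploration. arXiv:2602.16363, 2026.
\bibitem{Wang} Y. Wang. Near-minimax sample complexity for multi-objective reinforcement learning under generative models. arXiv:2611.05562, 2026.
\bibitem{Wu} J. Wu, V. Braverman and L.~F. Yang. Accommodating picky customers: Regret bound and exploration complexity for multi-objective reinforcement learning. arXiv:2011.13034, 2020.
\bibitem{Yu} T. Yu, Y. Tian, J. Zhang and S. Sra. Provably efficient algorithms for multi-objective competitive RL. arXiv:2102.03192, 2021.
\bibitem{MZ} M. Zhang. B$^2$OMD: Near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473, 2026.
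\bibitem{ZMS} X. Zhang, Y. Ma and A. Singla. Task-agnostic exploration in reinforcement learning. arXiv:2006.09497, 2020.
\bibitem{ZZJ} Z. Zhang, Y. Zhou and X. Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. \emph{NeurIPS}, 2020.
\bibitem{Zink} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}

\appendix

\section{Proof for Section~\ref{sec:meta}}\label{app:meta}

\begin{proof}[Proof of Theorem~\ref{thm:meta}]
Write $\bv^t=\bV^{\pi^t}$ and $f_{\mathrm{opt}}=\min_\pi f(\bV^\pi)$. The planner's guarantee and \eqref{eq:fenchel} give
\begin{equation}\label{eq:br}
\ip{\theta^t}{\bv^t}-f^*(\theta^t)\le\min_\pi\ip{\theta^t}{\bV^\pi}-f^*(\theta^t)+\epsilon\le f_{\mathrm{opt}}+\epsilon .
\end{equation}
The function $u^t(\theta)=\ip{\theta}{\hbv^t}-f^*(\theta)$ is concave. It has the supergradient $\hbv^t-\bx^t$ at $\theta^t$, whose norm is at most $2H$. By \eqref{eq:fenchel} and Lemma~\ref{lem:oco}(a),
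\[
f\Big(\frac1T\sum_t\hbv^t\Big)=\max_{\theta\in\ball(1)}\frac1T\sum_tu^t(\theta)\le\frac1T\sum_tu^t(\theta^t)+\frac{2H}{\sqrt T}.
\]
Each $\hbv^t$ differs from its conditional mean by at most $2H$. Put $\xi=\epsilon+2H\sqrt{2\lambda/T}$. By Lemma~\ref{lem:conc}(a), with probability at least $1-3e^{-\lambda}$,
\[
\Big\|\frac1T\sum_t(\hbv^t-\bv^t)\Big\|\le\xi
\qquad\text{and}\qquad
\frac1T\sum_t\ip{\theta^t}{\hbv^t-\bv^t}\le\xi .
\]
Since $f$ is $1$-Lipschitz, these inequalities combine to give
\[
f\Big(\frac1T\sum_t\bv^t\Big)\le f_{\mathrm{opt}}+\epsilon+2\xi+\frac{2H}{\sqrt T}\le f_{\mathrm{opt}}+3\epsilon+8H\sqrt{\lambda/T}.\qedhere
\]
\end{proof}

\section{Proof for Section~\ref{sec:tabular}}\label{app:tabular}

We prove the lemmas for games and for any $\Gamma\ge1$, so that they also serve Sections~\ref{sec:classes} and~\ref{sec:games}. For VMDPs, take $B=1$.

With $X=2MH\Gamma/(\epsilon\delta)\ge2$, the choices in \eqref{eq:param} give $M^2HK/\delta=\bigO(X^5\iota^4)$. Since $e^\iota=X^c$, a large enough $c$ ensures
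\begin{equation}\label{eq:iota}
e^{\iota}\ge100M^2HK/\delta .
\end{equation}
We put $\kappa=\rho/m$, so that
\begin{equation}\label{eq:kappa}
\Gamma\iota^3\kappa=\rho^2/(2\cdot10^4).
\end{equation}

A \emph{stopped episode} is an episode in the true model together with a coin at each step $h$ that fires with probability $q(z_h)$. The coins do not affect the trajectory. Let $I_h$ indicate that no coin has fired in steps $1,\dots,h$, with $I_0=1$. For a pair of policies and a tuple $z$ at step $h$, define
\[
w(z)=\Pr(z_h=z,\ I_h=1).
\]
Then $w(z)\le1$, $\sum_zw(z)\le H$, and $w$ vanishes outside $\cZ^+$. All sums weighted by $w$ are over $\cZ^+$.

\subsection{Exploration}

\begin{lemma}[Coverage]\label{lem:cover}
With probability at least $1-MKe^{-\iota}$ over the first $K$ episodes, every pair of policies satisfies
\[
\Pr(I_H=0)\le\rho\qquad\text{and}\qquad\sum_z\frac{w(z)}{n(z)}\le\kappa .
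\]
\end{lemma}

\begin{proof}
Let $Q^k$ and $V^k$ be the tables at the start of episode $k$, and let $k=K+1$ denote the final tables. They take values in $[0,1]$ and are nonincreasing in $k$. The updates divide the visits to each tuple into \emph{stages}. With $n_0=0$, stage $i$ has length $\ell_i=1+\lfloor n_{i-1}/(4H)\rfloor$ and ends at visit number $n_i=n_{i-1}+\ell_i$. Note that $n_i\le5H\ell_i$.

\medskip\noindent\emph{Step 1: the final table bounds the stopping probability.}
Fix a tuple $z$ at step $h$ and a stage $i\le K$. For a visit of this stage in episode $k$, put $y_k=V^k_{h+1}(s_{h+1})$ and $\xi_k=Q^k(z)-y_k\in[-1,1]$. We have $e^{x-x^2}\le1+x$ for $|x|\le1/2$. Conditionally on the history just before the transition, this gives
\[
\E\exp(\xi_k/4-\xi_k^2/16)\le1+\E\xi_k/4\le\exp(\E\xi_k/4).
\]
Also $\xi_k-\E\xi_k=P_zV^k_{h+1}-y_k$. Hence the running product of the factors
\[
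\exp\big((P_zV^k_{h+1}-y_k)/4-\xi_k^2/16\big)
\]
over the visits of the stage is a nonnegative supermartingale. By Markov's inequality at the end of episode $K$, with probability at least $1-e^{-\iota}$,
\[
\sum_kP_zV^k_{h+1}\le\sum_k(y_k+\xi_k^2/4)+4\iota ,
\]
where the sums run over the visits of the stage. Assume this for all $z$ and $i$.

If stage $i$ is completed, then $4\iota/\ell_i\le20H\iota/n_i$ and $V^k\ge V^{K+1}$ show that its update satisfies
\[
\mathrm{mean}(L(z))+\beta/n_i\ge P_zV^{K+1}_{h+1}+m/n_i\ge P_zV^{K+1}_{h+1}+q(z).
\]
The value $Q^{K+1}(z)$ is the minimum of $1$ and these quantities. Therefore
\[
Q^{K+1}(z)\ge\min\{1,\ q(z)+P_zV^{K+1}_{h+1}\}\ge q(z)+(1-q(z))P_zV^{K+1}_{h+1}.
\]
Backward induction on $h$ now gives $\Pr(I_H=0)\le V^{K+1}_1(s_1)$ for every pair of policies.

\medskip\noindent\emph{Step 2: the final table is small.}
This step is deterministic. Let $z^k_h$ be the tuple visited at step $h$ of episode $k$. Put $x^k_h=Q^k(z^k_h)$ and $x^k_{H+1}=0$. Since $\pi^k$ is greedy, the value $y$ recorded at this visit is $x^k_{h+1}$.

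Fix a visited tuple $z$, and let $p$ be its last nonempty stage. For $i\le p$, let $\ell_i'$ be the number of visits in stage $i$, so that $\ell'_i=\ell_i$ for $i<p$. Let $Q_i$ be the value of $Q(z)$ during stage $i$, and set $Q_{p+1}=0$ by convention. With sums over the visits of stage $i$, we have
\begin{equation}\label{eq:stage}
\sum(Q_i-y)\le\Delta_{z,i}:=\ell'_i(Q_i-Q_{i+1})+\frac14\sum(Q_i-y)^2+\frac{\beta\ell'_i}{n_i}.
\end{equation}
For $i<p$ this follows from the update rule, and for $i=p$ it follows from $y\ge0$. Each $\Delta_{z,i}$ is nonnegative. Let $\Delta$ be their sum over all $z$ and $i$. Summing \eqref{eq:stage} over the tuples at steps $h,\dots,H$ and telescoping gives
\begin{equation}\label{eq:Xh}
\sum_kx^k_h\le\Delta\quad\text{for every }h.
\end{equation}

We now bound the three parts of $\Delta$. For the first, put $u_i=1+n_{i-1}/(4H)\ge\ell_i'$. Summation by parts gives
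\[
\sum_{i\le p}\ell'_i(Q_i-Q_{i+1})\le u_1Q_1+\sum_{i=2}^p(u_i-u_{i-1})Q_i\le1+\frac1{4H}\sum_{i<p}\ell_iQ_i .
\]
Summed over $z$, this is at most $M+\frac1{4H}\sum_{h,k}x^k_h\le M+\Delta/4$, by \eqref{eq:Xh}.

For the second part, use the identity $(x-x')^2=x'^2-x^2+2x(x-x')$ and telescope along each episode. Then \eqref{eq:stage} and $0\le Q_i\le1$ give
\[
\sum_{k,h}(x^k_h-x^k_{h+1})^2\le2\sum_{k,h}x^k_h(x^k_h-x^k_{h+1})\le2\Delta .
\]
So the second part is at most $\Delta/2$.

For the third part, if the $j$th visit to $z$ lies in stage $i$ then $j\le n_i$. Thus $\sum_i\ell'_i/n_i\le1+\log K$, which is at most $\iota$ by \eqref{eq:iota}.

Altogether $\Delta\le M+\frac34\Delta+M\beta\iota$, so $\Delta\le8M\beta\iota\le K\rho$. Monotonicity and \eqref{eq:Xh} give $KV_1^{K+1}(s_1)\le\sum_kx_1^k\le K\rho$. This proves the first claim.

Finally, the probability that the first coin to fire does so at $z\in\cZ^+$ is at least $w(z)q(z)=w(z)m/n(z)$. These events are disjoint, so the second claim follows from the first.
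\end{proof}

\begin{lemma}[Replay]\label{lem:replay}
With probability at least $1-2Me^{-\iota}$, every $z\in\cZ^+$ is visited at least $3n(z)$ times during replay.
\end{lemma}

\begin{proof}
Let $\Lambda(z)$ be the sum over $k\le K$ of the probability that $\pi^k$ visits $z$. Let $n'(z)$ be the number of replay visits. By Lemma~\ref{lem:count}, with the stated probability all tuples satisfy $n(z)\le2\Lambda(z)+\iota$ and $n'(z)\ge8\Lambda(z)-\iota$. Then $n'(z)\ge4n(z)-5\iota$, which is at least $3n(z)$ when $n(z)>m\ge5\iota$.
\end{proof}

\paragraph{Independence of the batches.} Attach to each tuple an infinite i.i.d.\ list of (return, next state) samples, independent of the other lists and of the first $K$ episodes. Let the $j$th replay visit to $z$ read the $j$th entry of its list. This does not change the law of the replay.

In the analysis we \emph{define} the three batches of $z\in\cZ^+$ as the first three blocks of $n(z)$ entries. Given the first $K$ episodes, all batches are independent and have fixed sizes. They agree with the algorithm's batches on the event of Lemma~\ref{lem:replay}. We never condition on that event, and only add its failure probability at the end.

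\subsection{Uniform concentration}

For $r\in[-1,1]^\cZ$, define the empirical values by backward induction from $\hV_{H+1}=0$. For $z$ at step $h$, let $\hQ(z;r)=r(z)+\hP_z\hV_{h+1}(\cdot\,;r)$. Let $\hV_h(s;r)$ be the value of the matrix game $\hQ(h,s,\cdot,\cdot\,;r)$. All these numbers lie in $[-H,H]$. The value of a matrix game is $1$-Lipschitz in the sup norm of its entries, so
\begin{equation}\label{eq:lip}
\norm{\hV_h(\cdot\,;r)-\hV_h(\cdot\,;r')}_\infty\le H\norm{r-r'}_\infty .
\end{equation}
For $z\in\cZ^+$ at step $h$, let $\sigma_z(r)$ be the standard deviation of $\hV_{h+1}(\cdot\,;r)$ under $P_z$. Define the error and its \emph{excess} by
\[
e_z(r)=(\hP_z-P_z)\hV_{h+1}(\cdot\,;r),\qquad
\phi_z(r)=\Big(|e_z(r)|-\sigma_z(r)\sqrt{\frac{2\iota}{n(z)}}-\frac{2H\iota}{n(z)}\Big)_+ .
\]
We measure the vector of excesses in the norm $\norm{\phi}_n=\big(\sum_{z\in\cZ^+}n(z)\phi_z^2\big)^{1/2}$.

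\begin{lemma}[Chaining the excess]\label{lem:chain}
Let $\cR$ be a class with $\Gamma(\cR)\le\Gamma$ that is determined by the first $K$ episodes and the first batches. With probability at least $1-\iota e^{-\iota}$,
\[
\sup_{r\in\cR}\norm{\phi(r)}_n\le40H\sqrt{\Gamma\iota^3}.
\]
\end{lemma}

\begin{proof}
Condition on the first $K$ episodes and the first batches.

\medskip\noindent\emph{Step 1: one pair of rewards.}
Fix $r,r'\in[-1,1]^\cZ$ and a positive number $D\ge H\norm{r-r'}_\infty$. Standard deviation is a seminorm bounded by the sup norm. So \eqref{eq:lip} gives
\begin{equation}\label{eq:philip}
|\phi_z(r)-\phi_z(r')|\le|e_z(r)-e_z(r')|+D\sqrt{2\iota/n(z)}.
\end{equation}
Put
\[
X_z=\frac{n(z)(\phi_z(r)-\phi_z(r'))^2}{D^2},\qquad G_z=\frac{n(z)(e_z(r)-e_z(r'))^2}{D^2},
\]
so that $X_z\le2G_z+4\iota$.

Reveal the second batches one tuple at a time, in order of decreasing step. Just before the batch of a tuple $z$ at step $h$ is revealed, the functions $\hV_{h+1}(\cdot\,;r)$ and $\hV_{h+1}(\cdot\,;r')$ are determined. So is $X_{z'}$ for every earlier $z'$. Conditionally on what has been revealed, two facts hold.
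\begin{itemize}
\item By Bernstein's inequality (Lemma~\ref{lem:conc}(b)), each of $\phi_z(r)$ and $\phi_z(r')$ is nonzero with probability at most $2e^{-\iota}$. Hence $\Pr(X_z\ne0)\le4e^{-\iota}$.
\item By Hoeffding's inequality for variables in $[-D,D]$, we have $\Pr(G_z\ge u)\le2e^{-u/2}$. Integrating gives $\E e^{G_z/4}\le3$. Hence $\E e^{X_z/(8\iota)}\le3\sqrt e\le5$.
\end{itemize}
By Cauchy--Schwarz and \eqref{eq:iota}, the conditional expectation therefore satisfies
\[
\E e^{X_z/(16\iota)}\le1+\sqrt{20e^{-\iota}}\le1+1/M .
\]
Multiplying over the at most $M$ tuples gives $\E\exp(\sum_zX_z/(16\iota))\le e$. Thus for any $u>0$, with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:pair}
\norm{\phi(r)-\phi(r')}_n\le4D\sqrt{\iota(1+u)}.
\end{equation}

\medskip\noindent\emph{Step 2: all rewards.}
Let $J=\lceil\log_2\sqrt{KH}\rceil$, which is at most $\iota$ by \eqref{eq:iota}. Let $\cR_0=\{0\}$. For $1\le j\le J$, let $\cR_j$ be a $2^{-j}$-cover of $\cR$ with $\log|\cR_j|\le4^j\Gamma$. Apply \eqref{eq:pair} to every pair in $\cR_j\times\cR_{j-1}$ at distance at most $3\cdot2^{-j}$, with $D=3H2^{-j}$ and $u=2\cdot4^j\Gamma+\iota$. With probability at least $1-Je^{-\iota}$, all these pairs, at all levels, satisfy
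\[
\norm{\phi(r)-\phi(r')}_n\le17H\big(\sqrt{\Gamma\iota}+2^{-j}\iota\big).
\]
Given $r\in\cR$, choose $r_j\in\cR_j$ within $2^{-j}$ of $r$ for $0\le j\le J$. Since $\phi(r_0)=\phi(0)=0$, the triangle inequality gives
\[
\norm{\phi(r_J)}_n\le17H(J\sqrt{\Gamma\iota}+\iota)\le34H\sqrt{\Gamma\iota^3}.
\]
By \eqref{eq:lip}, \eqref{eq:philip} and $n(z)\ge2\iota$, we have $|\phi_z(r)-\phi_z(r_J)|\le3H2^{-J}$. Since $\sum_zn(z)\le KH$, it follows that $\norm{\phi(r)-\phi(r_J)}_n\le3H$. Adding the two bounds completes the proof.
\end{proof}

\subsection{Planning}

The next lemma uses the law of total variance in the manner of \cite{Azar}, applied to stopped episodes.

\begin{lemma}[Planning]\label{lem:plan}
Suppose the conclusions of Lemmas~\ref{lem:cover} and~\ref{lem:chain} hold. Let $\hr\in\cR$ and $r\in[-1,1]^\cZ$ satisfy $|\hr(z)-r(z)|\le\sqrt{8\iota/n(z)}$ on $\cZ^+$. Let $(\hmu,\hnu)$ play an equilibrium of $\hQ(h,s,\cdot,\cdot\,;\hr)$ at every $(h,s)$. Then
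\[
\max_\mu V^{\mu,\hnu}(r)-\frac\epsilon2\ \le\ \hV_1(s_1;\hr)\ \le\ \min_\nu V^{\hmu,\nu}(r)+\frac\epsilon2 .
\]
In particular, $|\hV_1(s_1;\hr)-V^\star(r)|\le\epsilon/2$.
\end{lemma}

\begin{proof}
We omit the argument $\hr$ from $\hV,\hQ,e,\sigma$ and $\phi$. Fix $\nu$, consider a stopped episode of $(\hmu,\nu)$, and put $\mathcal E=\sum_zw(z)|e_z|$. Define a process in $[0,2H]$ by $Y_1=H+\hV_1(s_1)$ and
\[
Y_{h+1}=\begin{cases}
H+\hV_{h+1}(s_{h+1})&\text{if }I_h=1,\\
H+\hQ(z_h)&\text{if }I_{h-1}=1\text{ and }I_h=0,\\
Y_h&\text{if }I_{h-1}=0.
\end{cases}
\]
Let $\cF_h$ be the history up to and including $s_h$, before the actions and the coin of step $h$. Put $\bar Y_h=\E[Y_{h+1}\mid\cF_h]$.

Since $\hmu$ plays a maximin strategy, $\E[\hQ(z_h)\mid\cF_h]\ge\hV_h(s_h)$. Also $P_z\hV_{h+1}=\hQ(z)-\hr(z)-e_z$ on $\cZ^+$. Hence
\begin{equation}\label{eq:drift}
Y_h-\bar Y_h\le\E\big[I_h(\hr(z_h)+e_{z_h})\mid\cF_h\big]\le g_h:=\E\big[I_h(1+|e_{z_h}|)\mid\cF_h\big].
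\end{equation}

\medskip\noindent\emph{Step 1: total variance.}
Conditioning further on $z_h$ and $I_h$ shows that $\mathrm{Var}(Y_{h+1}\mid\cF_h)\ge\E[I_h\sigma_{z_h}^2\mid\cF_h]$. Since $g_h\ge0$ and $0\le Y_h+\bar Y_h\le4H$, inequality \eqref{eq:drift} gives $Y_h^2-\bar Y_h^2\le4Hg_h$. Therefore
\[
\sum_zw(z)\sigma_z^2\le\sum_h\E\big[Y_{h+1}^2-\bar Y_h^2\big]\le\E Y_{H+1}^2+4H\sum_h\E g_h\le8H^2+4H\mathcal E .
\]

\medskip\noindent\emph{Step 2: total error.}
Use the definition of $\phi$, Cauchy--Schwarz, and $\sum_zw(z)^2/n(z)\le\sum_zw(z)/n(z)\le\kappa$. Together with Step 1 and Lemma~\ref{lem:chain}, they give
\begin{align*}
\mathcal E&\le\sqrt{2\iota\kappa(8H^2+4H\mathcal E)}+2H\iota\kappa+\sqrt\kappa\,\norm{\phi}_n\\
&\le4H\sqrt{\iota\kappa}+\mathcal E/2+6H\iota\kappa+40H\sqrt{\Gamma\iota^3\kappa}.
\end{align*}
As $\iota\kappa\le1$, we get $\mathcal E\le100H\sqrt{\Gamma\iota^3\kappa}$. Cauchy--Schwarz also gives $\sum_zw(z)|\hr(z)-r(z)|\le\sqrt{8\iota H\kappa}$. By \eqref{eq:kappa},
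\begin{equation}\label{eq:err}
\mathcal E+\sum_zw(z)|\hr(z)-r(z)|\le103H\sqrt{\Gamma\iota^3\kappa}\le H\rho .
\end{equation}

\medskip\noindent\emph{Step 3: values.}
We have $Y_{H+1}=H$ when $I_H=1$, so $\E Y_{H+1}\le H+H\rho$ by Lemma~\ref{lem:cover}. The same lemma gives $\sum_zw(z)r(z)\le V^{\hmu,\nu}(r)+H\rho$. Take expectations in the first inequality of \eqref{eq:drift}, sum over $h$, and apply \eqref{eq:err}:
\[
\hV_1(s_1)\le H\rho+\sum_zw(z)\hr(z)+\mathcal E\le V^{\hmu,\nu}(r)+3H\rho=V^{\hmu,\nu}(r)+\epsilon/2 .
\]
This proves the right inequality of the lemma.

For the left inequality, fix $\mu$ and consider $(\mu,\hnu)$. Now $\E[-\hQ(z_h)\mid\cF_h]\ge-\hV_h(s_h)$. The same argument applies after negating $\hV,\hQ,\hr,r$ and $e$, which leaves $\sigma$ and $\phi$ unchanged. The last claim follows from $\min_\nu V^{\hmu,\nu}(r)\le V^\star(r)\le\max_\mu V^{\mu,\hnu}(r)$.
\end{proof}

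\subsection{Proof of Theorem~\ref{thm:tabular}}

Take $\cR=\{\hr_\theta:\theta\in\ball(1)\}$. This class is determined by the first $K$ episodes and the first batches. By Lemma~\ref{lem:entropy}(a), $\Gamma(\cR)\le5\log(4M)=\Gamma$. By Lemma~\ref{lem:conc}(a) with $b=2$, with probability at least $1-2Me^{-\iota}$,
\[
\norm{\hbr(z)-\br(z)}\le\sqrt{8\iota/n(z)}\quad\text{for all }z\in\cZ^+ .
\]
Intersect this event with those of Lemmas~\ref{lem:cover}, \ref{lem:replay} and~\ref{lem:chain}. By \eqref{eq:iota}, the total failure probability is at most $(MK+4M+\iota)e^{-\iota}\le\delta/2$.

On the intersection, Lemma~\ref{lem:plan} applies to $(\hr_\theta,r_\theta)$ for every $\theta\in\ball(1)$. Writing $(\mu_\theta,\nu_\theta)$ for the planner's output, we obtain
\begin{equation}\label{eq:final}
\max_\mu V^{\mu,\nu_\theta}(r_\theta)-\min_\nu V^{\mu_\theta,\nu}(r_\theta)\le\epsilon,
\qquad
|\hV_1(s_1;\hr_\theta)-V^\star(r_\theta)|\le\epsilon/2 .
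\end{equation}
For $B=1$, the first inequality is the requirement of Definition~\ref{def:rfe}. The number of episodes is
\begin{equation}\label{eq:count}
17K=\bigO\Big(\frac{M\Gamma\iota^4}{\rho^2}+\frac{MH\iota^2}{\rho}\Big)
=\bigO\Big(\frac{\Gamma H^3SAB\,\iota^4}{\epsilon^2}+\frac{H^3SAB\,\iota^2}{\epsilon}\Big),
\end{equation}
and here $\Gamma=\bigO(\iota)$. \qed

\subsection{Proof of Corollary~\ref{cor:tabular}}

\paragraph{Approachability.} Condition on the first $K$ episodes and on the first two batches of every tuple. Suppose that the conclusion of Lemma~\ref{lem:cover} and \eqref{eq:final} hold. Let $f$ be any convex $1$-Lipschitz function determined by these data. Run Algorithm~\ref{alg:meta} with $T=\lceil\iota/\rho^2\rceil$ and the evaluator of Section~\ref{sec:tabular}.

Consider first an ideal evaluator that keeps reading the infinite list of a tuple when its third batch is used up. Every entry it reads is a fresh sample. So the conditional mean of $\hbv^t$ is $\sum_zw^t(z)\br(z)$, where $w^t$ is the function $w$ for the policy $\pi^t$. By Lemma~\ref{lem:cover}, this mean is within $H\rho\le\epsilon$ of $\bV^{\pi^t}$. Theorem~\ref{thm:meta} with $\lambda=\iota$ shows that, with probability at least $1-3e^{-\iota}$,
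\begin{equation}\label{eq:five}
f(\bV^{\pi^\out})\le\min_\pi f(\bV^\pi)+3\epsilon+8H\rho\le\min_\pi f(\bV^\pi)+5\epsilon .
\end{equation}

Round $t$ reads an entry of $z\in\cZ^+$ with conditional probability $w^t(z)\le\kappa n(z)$. By \eqref{eq:kappa}, $T\kappa\le1/4$. By Lemma~\ref{lem:count}, with probability at least $1-Me^{-\iota}$, the number of entries read at every $z\in\cZ^+$ is at most
\[
2T\kappa n(z)+\iota\le n(z).
\]
In that case the ideal and the actual evaluator coincide. The total failure probability is at most $\delta/2+(M+3)e^{-\iota}\le\delta$. Taking $f=\dist(\cdot,\cC)$ and replacing $\epsilon$ by $\epsilon/5$ proves the claim for approachability.

\paragraph{CMDP.} Append the cost to the return as a last coordinate. Divide the augmented return and the set $\cC$ by $\sqrt2$, so that returns again lie in the unit ball. Write value vectors as $(\bx,y)$, where $y$ is the cost, and let $y^\star$ be the optimal feasible cost in these units.

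Let $\cV$ and $\widehat\cV$ be the sets of value vectors in the true and the empirical model. They are compact and convex, with support functions $V^\star(r_\theta)$ and $\hV_1(s_1;\hr_\theta)$. By \eqref{eq:final}, their Hausdorff distance is at most $\epsilon$. Define
\[
\widehat y=\min\{y:(\bx,y)\in\widehat\cV,\ \dist(\bx,\cC)\le\epsilon\},\qquad
\cC'=\cC\times(-\infty,\widehat y\,].
\]
Some point of $\widehat\cV$ lies within $\epsilon$ of the true optimal value vector. So the minimum is over a nonempty set, and $\widehat y\le y^\star+\epsilon$. A minimizer is within $\epsilon$ of $\cC'$ and within $\epsilon$ of $\cV$. So some point of $\cV$ is within $2\epsilon$ of $\cC'$.

The set $\cC'$ is determined by the data on which we conditioned, so \eqref{eq:five} applies to $f=\dist(\cdot,\cC')$. The value $(\bx,y)$ of the output is then within $7\epsilon$ of $\cC'$. Hence $\dist(\bx,\cC)\le7\epsilon$ and $y\le y^\star+8\epsilon$. Undoing the scaling and replacing $\epsilon$ by $\epsilon/12$ completes the proof. \qed

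\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use a version of the instances of \cite{Domingues}. Let $D=\lfloor\log_2(S-2)\rfloor-1$. The states are a waiting state, a complete binary tree of depth $D$, and two absorbing states called good and bad. This uses at most $S$ states, and the tree has $2^D\ge S/8$ leaves.

The agent starts in the waiting state. It leaves for the root at a step of its choice among the first $\lfloor H/4\rfloor$, and then chooses a path to a leaf. These moves are deterministic, and the leaf is reached by step $H/2$. Call the step, the leaf and the action taken at the leaf an \emph{option}. Every episode uses exactly one option. The number of options is $G=\lfloor H/4\rfloor2^DA$, so $G\ge12$ and $G=\Omega(HSA)$.

Let $H'=\lceil H/2\rceil$ and $\gamma=3\epsilon/H'\le1/12$. The good state pays a fixed unit vector $\mathbf e_0$ in each of the last $H'$ steps, and all other returns are zero. In the null instance, every option leads to the good state with probability $1/2$ and otherwise to the bad state. In instance $o$, the probability for option $o$ is raised to $1/2+\gamma$.

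In instance $o$, a policy or mixture that uses $o$ with probability $p$ has value $(H'/2+3\epsilon p)\mathbf e_0$. Take $\theta=\mathbf e_0$ for RFE, and $\cC=\{H\mathbf e_0\}$ for approachability. For CMDP, take $\cC=\R^d$ and the cost $-\ip{\mathbf e_0}{\br}$. In each case a correct output has $p>1/2$.

Let $E_o$ be the event that the output uses $o$ with probability greater than $1/2$. These events are disjoint, and $\Pr_o(E_o)\ge3/4$. Suppose the algorithm uses at most $N$ episodes, of which $N_o$ use option $o$. In the null instance, $\sum_o\Pr_0(E_o)\le1$ and $\sum_o\E_0N_o\le N$. By Markov's inequality over options, some $o$ satisfies both
\[
\Pr_0(E_o)\le3/G\le1/4\qquad\text{and}\qquad\E_0N_o\le3N/G .
\]
Pinsker's inequality and the chain rule for relative entropy give
\begin{equation}\label{eq:kl}
\frac12\le\mathrm{KL}(\Pr_0\,\|\,\Pr_o)=\E_0N_o\cdot\frac12\log\frac1{1-4\gamma^2}\le4\gamma^2\,\E_0N_o .
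\end{equation}
Hence $N\ge G/(24\gamma^2)=\Omega(H^3SA/\epsilon^2)$. \qed

\section{Proof for Section~\ref{sec:classes}}\label{app:classes}

\begin{proof}[Proof of Theorem~\ref{thm:classes}]
By \eqref{eq:iota}, the events of Lemmas~\ref{lem:cover}, \ref{lem:replay} and~\ref{lem:chain} hold together with probability at least $1-\delta$. Apply Lemma~\ref{lem:plan} with $B=1$ and $\hr=r$ for each $r\in\cR$. The number of episodes is given by \eqref{eq:count}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linf}]
In \eqref{eq:param}, take $\Gamma=3\log(4M)\log(2d)$ and replace $\delta$ by $\delta/d$. Measure returns in $\ell_\infty$ and preferences in $\ell_1$. Identity \eqref{eq:fenchel} and the support-function formula for Hausdorff distance hold for any pair of dual norms. The Euclidean norm was used in three other places.
\begin{enumerate}
\item The bound on $\Gamma(\cR)$ now comes from Lemma~\ref{lem:entropy}(b).
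\item For vector concentration, apply Lemma~\ref{lem:conc}(a) to each coordinate. This multiplies the failure probabilities by $d$, which the new $\iota$ absorbs.
\item Replace gradient ascent by exponential weights, as in Lemma~\ref{lem:oco}(b). Since $T\ge\iota/\rho^2$ and $\iota\ge\log(2d)$, the average regret is at most $2H\sqrt{2\log(2d)/T}\le3H\rho$.
\end{enumerate}
The remaining steps are unchanged, apart from the absolute constant in \eqref{eq:five}.
\end{proof}

\section{Proof for Section~\ref{sec:games}}\label{app:games}

\begin{proof}[Proof of Theorem~\ref{thm:game}]
The upper bound is \eqref{eq:final} together with \eqref{eq:count}.

For the lower bound, modify the instances of Appendix~\ref{app:lower}. The first player chooses the option as before. The second player's action $b$ matters only at the leaf, where the return is $\mathbf e_b$. Here $\mathbf e_0,\mathbf e_1,\dots,\mathbf e_B$ are orthonormal. In instance $(o,b)$, the probability of the good state is $1/2+\gamma$ when $o$ and $b$ are used together, and it is $1/2$ otherwise.

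Consider instance $(o,b)$ and the preference $\theta_b=(\mathbf e_0-\mathbf e_b)/\sqrt2$. By always using $o$, the first player gets $(H'/2+3\epsilon-1)/\sqrt2$ against $b$, and $H'/(2\sqrt2)$ against any other action. Since $\epsilon\le1/3$,
\[
V^\star(r_{\theta_b})\ge(H'/2+3\epsilon-1)/\sqrt2 .
\]
A policy that uses $o$ with probability $p$ gets $(H'/2+3\epsilon p-1)/\sqrt2$ against an opponent who always plays $b$. So a correct output $\mu_{\theta_b}$ has $p\ge1-\sqrt2/3>1/2$.

Let $E_{o,b}$ be the event that $\mu_{\theta_b}$ uses $o$ with probability greater than $1/2$. For each $b$ these events are disjoint, so $\sum_{o,b}\Pr_0(E_{o,b})\le B$. Let $N_{o,b}$ count the episodes that use $(o,b)$, so that $\sum_{o,b}\E_0N_{o,b}\le N$. Among the $GB$ pairs, one satisfies both $\Pr_0(E_{o,b})\le3/G\le1/4$ and $\E_0N_{o,b}\le3N/(GB)$. The argument of \eqref{eq:kl} then gives $N\ge GB/(24\gamma^2)=\Omega(H^3SAB/\epsilon^2)$.
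\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:game}]
Condition on an exploration phase for which Definition~\ref{def:game} is met. Let $f=\dist(\cdot,\cC)$, $\bv^t=\bV^{\mu^t,\nu^t}$ and $f_{\mathrm{opt}}=\max_\nu\min_\mu f(\bV^{\mu,\nu})$. Let $\nu^\star$ be the second player's equilibrium policy for the preference $-\theta^t$. Then
\[
\ip{\theta^t}{\bv^t}\le-V^\star(r_{-\theta^t})+\epsilon=\min_\mu\ip{\theta^t}{\bV^{\mu,\nu^\star}}+\epsilon\le f^*(\theta^t)+f_{\mathrm{opt}}+\epsilon .
\]
This is the conclusion of \eqref{eq:br}. Given the past and $\nu^t$, the vector $\hbv^t$ has mean $\bv^t$. The rest of the proof of Theorem~\ref{thm:meta} now applies with $\lambda=\log(3/\delta)$.
\end{proof}

\section{Auxiliary tools}

All results in this section are standard.

\begin{lemma}\label{lem:conc}
Let $\lambda>0$.
\begin{enumerate}
\item[(a)] \emph{(\cite[Theorem 3.5]{Pinelis}.)} Let $X_1,\dots,X_n$ be martingale differences in a Euclidean space with $\norm{X_i}\le b$. Then $\Pr(\norm{\sum_iX_i}>b\sqrt{2n\lambda})\le2e^{-\lambda}$. For real $X_i$, Azuma's inequality gives $\Pr(\sum_iX_i>b\sqrt{2n\lambda})\le e^{-\lambda}$.
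\item[(b)] \emph{(Bernstein.)} Let $X_1,\dots,X_n$ be i.i.d.\ real variables with mean zero, variance $\sigma^2$ and $|X_i|\le b$. With probability at least $1-2e^{-\lambda}$, we have $|\frac1n\sum_iX_i|\le\sigma\sqrt{2\lambda/n}+b\lambda/n$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:count}
Let $X_1,\dots,X_n\in\{0,1\}$ be adapted, with conditional means $p_1,\dots,p_n$. Each of the inequalities $\sum_iX_i\le2\sum_ip_i+\lambda$ and $\sum_iX_i\ge\frac12\sum_ip_i-\lambda$ holds with probability at least $1-e^{-\lambda}$.
\end{lemma}

\begin{proof}
The conditional means of $e^{X_i-2p_i}$ and $e^{p_i/2-X_i}$ are at most $1$. Multiply over $i$ and apply Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:oco}
Let $u^1,\dots,u^T$ be concave, and let $g^t$ be a supergradient of $u^t$ at $\theta^t$. The regret is $\max_\theta\sum_t[u^t(\theta)-u^t(\theta^t)]$.
\begin{enumerate}
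\item[(a)] \emph{(\cite{Zink}.)} If $\norm{g^t}\le G$, projected gradient ascent on $\ball(1)$, started at $0$ with step size $1/(G\sqrt T)$, has regret at most $G\sqrt T$.
\item[(b)] \emph{(\cite[Theorem 2.2]{CBL}.)} If $\norm{g^t}_\infty\le G$, suitably tuned exponential weights on the $2d$ vertices of the unit $\ell_1$ ball, with gains $\ip{g^t}{\cdot}$, has regret at most $G\sqrt{2T\log(2d)}$ over that ball.
\end{enumerate}
\end{lemma}

Part (a) of the last lemma is a case of the dual Sudakov inequality, with the proof given in \cite{LedouxT}. Part (b) is Maurey's sampling argument, which is also used in \cite{Wang}.

\begin{lemma}\label{lem:entropy}
Let $\bx_z\in\R^d$ for $z\in\cZ$, and let $\cR=\{z\mapsto\ip{\theta}{\bx_z}:\theta\in\Theta\}$.
\begin{enumerate}
\item[(a)] If $\norm{\bx_z}\le1$ for all $z$ and $\Theta=\ball(1)$, then $\Gamma(\cR)\le5\log(4M)$.
\item[(b)] If $\norm{\bx_z}_\infty\le1$ for all $z$ and $\Theta$ is the unit $\ell_1$ ball, then $\Gamma(\cR)\le3\log(4M)\log(2d)$.
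\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\alpha\in(0,1]$.

(a) Let $U=\{u\in\R^d:\max_z|\ip{u}{\bx_z}|\le\alpha/2\}$. Let $g\sim\mathcal N(0,\tau^2I)$ with $\tau^2=\alpha^2/(8\log(4M))$. A union bound gives $\Pr(g\in U)\ge1/2$. Since $U$ is symmetric, every $\theta\in\ball(1)$ satisfies
\[
\Pr(g\in\theta+U)=e^{-\norm{\theta}^2/(2\tau^2)}\,\E\big[\mathbf 1\{g\in U\}\cosh(\ip{\theta}{g}/\tau^2)\big]\ge\tfrac12e^{-1/(2\tau^2)}.
\]
If the rewards of $\theta_1,\dots,\theta_N$ are pairwise more than $\alpha$ apart, the sets $\theta_i+U$ are disjoint. So $\log N\le\log2+4\log(4M)/\alpha^2$. A maximal such family is an $\alpha$-cover.

(b) Write $\theta$ as the mean of a random signed basis vector. Average $k=\lceil2\log(4M)/\alpha^2\rceil$ independent copies of that vector. By Hoeffding's inequality and a union bound, the reward of the average is within $\alpha$ of the reward of $\theta$ with probability at least $1/2$. The at most $(2d)^k$ possible averages therefore form an $\alpha$-cover.
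\end{proof}

\end{document}
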